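\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\begin{document}
\title{How many clusters at temperature $T$?\\ A sharp law in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In information theoretic clustering one chooses a temperature, and the number of clusters is then decided by an optimization. We determine this number, up to constant factors, for $N$ points drawn from a regular density in any dimension $D$. If $N$ is at most a fixed power of $1/T$, the exact optimum at temperature $T$ has on average of order
\[
\min\Big\{N,\ \big[T^{-1}\log(2+NT^{D/2})\big]^{D/2}\Big\}
\]
clusters. This holds for squared distance, for the Kullback--Leibler distortion of the Information Bottleneck, and for every regular Bregman distortion. The law is local. When there are many points per cluster, the centers are spread according to the Fisher volume of the distortion, within factors that do not depend on the density of the data. The main step shows that the infinitesimal response of the optimal clustering is as smooth as the clustering itself. It is proved by moving the data while holding their low order moments fixed.
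\end{abstract}

\section{Introduction}

Clustering can be regarded as lossy compression. Each data point is replaced by a representative, and the distortion this causes is weighed against the information that is kept. The exchange rate plays the role of a temperature (Rose, Gurewitz and Fox, 1990). No number of clusters is specified in advance. At high temperature all representatives coincide, and on cooling they split, until every point has its own. How many are there in between?

Still and Bialek (2004) asked how the finite size of a data set limits this process. Their corrections for sampling bias involve two measures of complexity: the number of clusters $N_c$, and the exponential of the information $I(c;x)$ between points and clusters. These agree for hard clusters of equal size. At positive temperature their relation was left undetermined. For rate--distortion clustering, where the sampling error lies in the distribution of the points themselves, the correction singled out no number of clusters at all.

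For squared distance, the optimal clustering is the nonparametric maximum likelihood estimate of a Gaussian mixture (Kiefer and Wolfowitz, 1956), and most of what is known comes from that literature. There is always an optimum with at most $N$ clusters (Lindsay, 1983). On the line, Polyanskiy and Wu (2020) bounded $N_c$ by the squared range of the data in units of the kernel width, which gives $N_c=O(1/T)$ for bounded data. Their proof counts zeros of an analytic function of one variable. In higher dimensions the optimum need not be unique (Soloff, Guntuboyina and Sen, 2021), although it is almost surely so (Wang, 2026). Jiang (2026) proved a polylogarithmic bound for a randomly reweighted likelihood, and Han, Shen and Wu (2026) established self-regularization of the exact estimator in all dimensions. These last two works, the closest to ours, concern samples from a mixture of a fixed Gaussian kernel. We know of no earlier result that gives the order of $N_c$ as $T\to0$ in dimension two or more.

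In this article we find that order. Let $n=NT^{D/2}$, which measures the number of data points in a thermal volume. A mode of wave number $k$ in the distribution of centers is damped by a factor of roughly $e^{-Tk^2}$, while the sampling noise has relative size $n^{-1/2}$. The data therefore fix about $(T^{-1}\log n)^{D/2}$ modes, and it is natural to guess that the optimum has this many clusters. That it needs this many follows from a moment argument related to those of Ma, Wu and Yang (2024); a similar square root of a logarithm appears for the Gaussian channel (Barletta and Dytso, 2026). The difficulty is to show that it has no more. Additional clusters could change the objective by an arbitrarily small amount, so they cannot be excluded by approximating the optimum. We detect them through the response of the optimum to a displacement of the data. The idea of reading a number of parameters from such a response is familiar from shape restricted regression (Meyer and Woodroofe, 2000). Here it has to work at a resolution of $\sqrt{T/\log n}$, in a system whose size is not bounded in terms of $n$.

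Three limits of the result should be kept in mind. We obtain the order of $N_c$ and not an asymptotic constant. We take $N$ to be at most polynomial in $1/T$. In the Information Bottleneck, we treat the sampling of objects, and regard the conditional distribution of each sampled object as known.

\section{Rate distortion theory and the Information Bottleneck}

Let $\Omega\subset\R^D$ be compact and convex, with nonempty interior. The data $x_1,\dots,x_N$ are drawn independently from a density $p$ on $\Omega$ which is Lipschitz and strictly positive there. Let $\varphi$ be $C^3$ near $\Omega$, with positive definite Hessian, and take as distortion
\begin{equation}
d(x,y)=\varphi(x)-\varphi(y)-\nabla\varphi(y)\cdot(x-y).
\end{equation}
Logarithms are natural throughout.

\paragraph{Rate distortion theory.} Give each data point weight $1/N$. We choose assignments $P(c|x_i)$ and centers $y_c$, as many as we like, to minimize
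\begin{equation}\label{rd}
\langle d(x,y_c)\rangle+T\,I(c;x).
\end{equation}
The best center of a cluster is its mean, so we may take $y_c\in\Omega$. Clusters with the same center are identified. It is standard (Rose, 1994; Banerjee et al., 2005) that the optimal assignments are $P(c|x)\propto P(c)e^{-d(x,y_c)/T}$, where $\pi=\sum_cP(c)\delta_{y_c}$ maximizes
\begin{equation}\label{lik}
\sum_{i=1}^N\log\int e^{-d(x_i,y)/T}\,\pi(dy)
\end{equation}
over all probability measures on $\Omega$. We will see that the maximizer is almost surely unique and finitely supported. The size of its support is $N_c$, and $N_c(O)$ is the number of centers in a set $O$.

\paragraph{Information Bottleneck.} In the method of Tishby, Pereira and Bialek (1999), each object $x$ has a distribution $P(v|x)$ over $K_v$ bins, and one maximizes $I(c;v)-TI(c;x)$. Since
\[
I(x;v)-I(c;v)=\big\langle D_{KL}[P(v|x)\|P(v|c)]\big\rangle ,
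\]
this is problem (\ref{rd}) with $\varphi$ the negative entropy and $D=K_v-1$. The data points are the vectors $P(\cdot|x)$, and $\Omega$ is a convex body inside the open simplex.

\section{Finite sample effects}

Fix $b>0$. We always assume
\[
0<T\le1,\qquad N\le T^{-b},\qquad\text{and put}\quad n=NT^{D/2}.
\]
The symbol $\asymp$ means equality up to factors depending only on $\Omega,\varphi,p$ and $b$.

\begin{theorem}\label{main}
The optimal clustering satisfies
\[
\E N_c\asymp\min\Big\{N,\ \big[T^{-1}\log(2+n)\big]^{D/2}\Big\}.
\]
\end{theorem}

When $n$ is large, we can also say where the clusters are.

\begin{theorem}\label{local}
There are constants $0<a_*<A_*$, depending only on $D$ and $b$, with the following property. For every fixed convex $O\subseteq\Omega$ with nonempty interior, with probability tending to one as $n\to\infty$,
\[
a_*\le\frac{N_c(O)}{(T^{-1}\log n)^{D/2}\int_O\sqrt{\det\nabla^2\varphi(x)}\,dx}\le A_* .
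\]
\end{theorem}

The density $p$ does not appear. This is unlike optimal hard quantization under squared distance, where the density of centers is proportional to $p^{D/(D+2)}$ (Zador, 1982). For the Information Bottleneck, $\sqrt{\det\nabla^2\varphi}$ is the Jeffreys density on the simplex. We also obtain the relation between the two measures of complexity mentioned above.

\begin{corollary}\label{eff}
Let $N_{\rm eff}=\exp\E I(c;x)$, evaluated at the optimum. Then $N_{\rm eff}\asymp\min\{N,T^{-D/2}\}$, and therefore
\[
\E N_c\asymp N_{\rm eff}\,\big[\log(2+N/N_{\rm eff})\big]^{D/2}.
\]
\end{corollary}

\paragraph{Units.} Put $L=T^{-1/2}$. Replace $\Omega$ by $L\Omega$ and $\varphi(x)$ by $L^2\varphi(x/L)$, rescale $p$ accordingly, and keep the same names. The temperature is now $1$ and $N=nL^D$. With $\theta=\nabla\varphi$ and $\lambda=Np$, we have on $\Omega$
\begin{gather*}
\kappa|x-y|^2\le d(x,y)\le C|x-y|^2,\qquad
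\kappa|x-y|\le|\theta(x)-\theta(y)|\le C|x-y|,\\
|\theta|\le CL,\qquad \kappa n\le\lambda\le Cn,\qquad |\nabla^3\varphi|+|\nabla\log\lambda|\le C/L .
\end{gather*}
The positive constants $C$ and $\kappa$ may change from line to line and depend on $\Omega,\varphi,p,b$. Constants with a star depend only on $D$ and $b$.

A \emph{patch} of radius $s\le L$ is a set $\Omega\cap B(a,s)$ with $a\in\Omega$. Contracting an inscribed ball of $\Omega$ towards $a$ shows that a patch contains a ball of radius $\kappa s$. For the same reason, the part of a patch within distance $s'\le s$ of any one of its points contains a ball of radius $\kappa s'$.

\section{Response of the clustering to the data}

For a measure $\mu$ on $\Omega$ write
\[
f_\mu(x)=\int e^{-d(x,y)}\mu(dy),\qquad F_\mu=e^{\varphi}f_\mu,\qquad \ell_\mu=\log F_\mu .
\]
The function $F_\mu$ is an integral of the exponentials $e^{\theta(y)\cdot x}$. It is therefore entire, and $\ell_\mu$ is convex on $\R^D$ when $\mu$ is positive. For $X=(x_1,\dots,x_N)$ define
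\[
\Phi(\mu,X)=\sum_i\ell_\mu(x_i)-\mu(\Omega),\qquad
\Lambda(X)=\max_{\mu\ge0}\Phi(\mu,X).
\]
The maximizers are the measures $N\pi$ with $\pi$ maximizing (\ref{lik}). From now on $\mu$ denotes a maximizer, and $f,F,\ell$ are its functions. Stationarity gives
\begin{equation}\label{kkt}
\sum_i\frac{e^{-d(x_i,y)}}{f(x_i)}\le1\quad(y\in\Omega),\qquad\text{with equality on the support of }\mu .
\end{equation}
Taking $y=x_i$ shows that $f(x_i)\ge1$ for every $i$.

As a supremum of convex functions, $\Lambda$ is convex in $X$. We use Alexandrov's theorem in the following form (Evans and Gariepy, 1992, Chapter 6). A finite convex function has a second order Taylor expansion almost everywhere. Its distributional Hessian is the sum of this pointwise Hessian and a positive semidefinite singular measure.

Changing the weights of the clusters changes $f$ by a relative amount in the space
\[
V=\operatorname{span}\{e_c\},\qquad e_c(x)=e^{-d(x,y_c)}/f(x).
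\]
Its dimension is $N_c$. For $h\in V$ put
\[
\|h\|_X^2=\sum_ih(x_i)^2,\qquad \Gamma h=(\nabla h(x_i))_{i\le N}\in\R^{ND}.
\]
The uniqueness in the next lemma is due to Wang (2026) for squared distance. We include a proof that covers our setting.

\begin{lemma}\label{response}
Almost surely $\mu$ is unique, $N_c\le N$, and $\|\cdot\|_X$ is a norm on $V$. With respect to this norm,
\begin{equation}\label{hess}
\nabla^2\Lambda(X)\succeq\nabla_X^2\Phi(\mu,X)+\Gamma\Gamma^*,
\end{equation}
and the Hilbert--Schmidt norm of $\Gamma$ satisfies $\E\|\Gamma\|_{HS}^2\le CN$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be twice differentiable at $X$. By strict concavity of the logarithm, all maximizers have the same values $F(x_i)$. Each function $\Phi(\mu,\cdot)$ touches $\Lambda$ from below at $X$, so they also have the same gradients $\nabla F(x_i)$.

Suppose that $\sigma=g\mu$, with $g$ bounded, satisfies $F_\sigma(x_i)=0$ for all $i$. By (\ref{kkt}), $\sigma(\Omega)=\sum_iF_\sigma(x_i)/F(x_i)=0$. Thus $\mu+t\sigma$ is a maximizer for small $t$, and $\nabla F_\sigma(x_i)=0$. This says that each $\theta_jg$ has the property assumed of $g$. By induction, so does the product of $g$ with any polynomial in $\theta$. Since $\theta$ is injective on $\Omega$, the Stone--Weierstrass theorem gives $\sigma=0$.

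Hence $L^\infty(\mu)$ embeds in $\R^N$, so $\mu$ has at most $N$ support points and $\|\cdot\|_X$ is a norm. Applying this to the average of two maximizers proves uniqueness.

Now let $\sigma$ be a signed measure on the centers, and $h=F_\sigma/F$. Using $\sigma(\Omega)=\sum_ih(x_i)$, we find for $z\in\R^{ND}$
\begin{equation}\label{expand}
\Phi(\mu+t\sigma,X+tz)=\Phi(\mu,X+tz)+t^2\big(z\cdot\Gamma h-\tfrac12\|h\|_X^2\big)+O(t^3).
\end{equation}
The left side is at most $\Lambda(X+tz)$. The choice $h=\Gamma^*z$ gives (\ref{hess}).

Since $\nabla_X^2\Phi\succeq0$, we have $\|\Gamma\|_{HS}^2\le\operatorname{tr}\nabla^2\Lambda$. Every partial derivative of $\Lambda$ is bounded by $CL$, so each diagonal second derivative has integral at most $CL$ along its coordinate line. The density $p$ is at most $CL^{-D}$, and the projections of $\Omega$ have area at most $CL^{D-1}$. Each of the $ND$ diagonal entries therefore has mean at most $C$.
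\end{proof}

A combination of the $e_c$ with large cancelling coefficients may be concentrated far from the centers involved. The next lemma shows that, on average, this requires large gradients. For a set $J$ of clusters, let $V_J$ be the span of $\{e_c:c\in J\}$.

\begin{lemma}\label{virial}
Let $\nu$ be a finite measure on $\Omega$ for which the $L^2(\nu)$ seminorm is a norm on $V_J$. There is an orthonormal basis $(h_c)_{c\in J}$ of $V_J$ such that
\[
\sum_{c\in J}\int|\nabla\ell-\theta(y_c)|^2h_c^2\,d\nu\le6\sum_{c\in J}\int|\nabla h_c|^2\,d\nu .
\]
\end{lemma}

\begin{proof}
The operator $A_jh=\partial_jh+(\partial_j\ell)h$ satisfies $A_je_c=\theta_j(y_c)e_c$. Apply Gram--Schmidt to the $e_c$. In the resulting basis, $A_j$ is the diagonal matrix of the $\theta_j(y_c)$ plus a strictly triangular matrix $R_j$. Multiplication by $\partial_j\ell$ is symmetric, so only $\partial_j$ contributes to $A_j-A_j^{\mathsf T}$. Hence
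\[
\|R_j\|_{HS}^2=\tfrac12\|A_j-A_j^{\mathsf T}\|_{HS}^2\le2\sum_c\int(\partial_jh_c)^2\,d\nu .
\]
Finally, $(\partial_j\ell-\theta_j(y_c))h_c=R_jh_c-\partial_jh_c$ and $(1+\sqrt2)^2<6$.
\end{proof}

\section{Local structure of the solution}

Until stated otherwise, $n$ exceeds a sufficiently large constant $n_0$. Put
\[
\xi=\sqrt{\log n},\qquad \rho=\xi^{28D^2},\qquad \delta=n^{-1/(2D)} .
\]
Our assumption on $N$ gives $L\ge n^{1/(2b)}$. Any fixed power of $\xi$ is thus negligible compared with any fixed positive power of $n$ or $L$.

Divide space into cubic \emph{cells} of side $\delta$. A cell contained in $\Omega$ holds $\asymp\sqrt n$ data points on average. Call it \emph{typical} if its count is within a factor $1\pm n^{-1/8}$ of the mean. By Chernoff's bound, this fails with probability at most $2e^{-\kappa n^{1/4}}$.

A \emph{site} is a point of $\mathbb Z^D\cap\Omega$. In statements about a site $x_0$, we use linear coordinates in which $\nabla^2\varphi(x_0)$ is the identity. This changes lengths and volumes by bounded factors, and makes $\nabla^2\varphi$ equal to the identity up to $o(1)$ on $\Omega\cap B(x_0,5\rho)$. Call $x_0$ \emph{regular} if
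\begin{itemize}
\item[(R1)] for every $t\ge1$, the ball $B(x_0,t)$ contains at most $n^2t^D$ data points;
\item[(R2)] every cell contained in $\Omega\cap B(x_0,4\rho)$ is typical.
\end{itemize}
Chernoff's bound, applied at dyadic values of $t$ for (R1), shows that a site is irregular with probability smaller than any fixed power of $1/n$.

Let $\mathcal A(a,s)$ be the following class of positive measures $\mu'$. The function $\ell_{\mu'}$ extends holomorphically to a neighborhood of the closed complex ball with center $a$ and radius $4s$, and on this ball it differs by less than $1$ from a polynomial of degree at most two. If $\mu\in\mathcal A(a,s)$, then so is $\mu+t\sigma$ for small $t$, when $\sigma$ is supported on the centers.

\begin{lemma}\label{regular}
If $x_0$ is regular and $x\in\Omega\cap B(x_0,3\rho)$, then
\[
\tfrac12\le f(x)\le Cn^3,\qquad|\nabla\ell(x)-\theta(x)|\le C\xi,\qquad|\nabla^2\ell(x)|\le C\xi^2,
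\]
and $\mu\in\mathcal A(x,\xi^{-2})$.
\end{lemma}

\begin{proof}
Integrating (\ref{kkt}) over a ball $B$ and using $f(x_i)\ge1$ gives
\begin{equation}\label{mass}
\mu(B)\le\sum_i\min\big\{1,\ \mu(B)e^{-\kappa\operatorname{dist}(x_i,B)^2}\big\}.
\end{equation}
Take $B=B(x,t)$ with $t\ge1$. By (R1), the points farther than $2t+C\xi$ from $x$ contribute at most $\mu(B)/2$. Counting the others gives $\mu(B(x,t))\le n^3t^D$. Thus $f(x)\le Cn^3$, and for a large enough constant $C_1$,
\begin{equation}\label{tail}
\int_{|y-x|>C_1\xi}e^{|y-x|}\,e^{-\kappa|y-x|^2}\mu(dy)\le1/n .
\end{equation}
By (R2) there is a data point $x_i$ within $C\delta$ of $x$. For $|y-x|\le C_1\xi$ we have $|d(x,y)-d(x_i,y)|=o(1)$. So $f(x_i)\ge1$ and (\ref{tail}) imply $f(x)\ge1/2$.

Under the probability measure $e^{-d(x,y)}\mu(dy)/f(x)$, the vector $\theta(y)$ has mean $\nabla\ell(x)$ and covariance $\nabla^2\ell(x)$. Both derivative bounds now follow from (\ref{tail}). Under the same measure, $e^{(\theta(y)-\theta(x))\cdot\zeta}$ has mean $e^{-\theta(x)\cdot\zeta}F(x+\zeta)/F(x)$. For complex $|\zeta|\le4\xi^{-2}$ this mean is $1+o(1)$, which proves the last claim.
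\end{proof}

At most sites, $\ell$ is analytic on a much larger scale. Define
\[
Z(x)=(2\pi)^{D/2}\big(\det\nabla^2\varphi(x)\big)^{-1/2},\qquad f_0=\lambda Z .
\]
For a small exponent $\alpha$ to be chosen, call $x_0$ \emph{calm} if it is regular, $B(x_0,5\rho)\subset\Omega$, and $|\log(f/f_0)|\le n^{-\alpha}$ on $B(x_0,2\rho)$. Put $s_*=\alpha\xi/128$, and let $\varphi_a$ be the quadratic Taylor polynomial of $\varphi$ at $a$.

\begin{lemma}\label{calm}
There is $\alpha\in(0,1)$, depending only on $D$ and $b$, for which the expected number of sites that are not calm is at most $CL^Dn^{-\alpha}$. If $x_0$ is calm and $a\in B(x_0,\rho)$, then
\begin{equation}\label{complex}
F=f_0(x_0)\,e^{\varphi_a}(1+u_a),\qquad|u_a|\le n^{-\alpha/4}
\end{equation}
on the complex ball with center $a$ and radius $4s_*$. In particular $\mu\in\mathcal A(a,s_*)$ and $|\nabla\ell(a)-\theta(a)|\le1$.
\end{lemma}

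\begin{proof}
Let $\mathcal T$ index the data points that lie in typical cells and at distance at least $\xi^2$ from $\partial\Omega$. Choose $\alpha_1$ with $0<\alpha_1<\min\{1/8,1/(2D),1/(2b)\}$, and put $\eta=n^{-\alpha_1}$. The boundary layer has relative volume at most $C\xi^2/L$. The contribution of atypical cells is bounded by Cauchy--Schwarz. Together these give $\E(N-|\mathcal T|)\le\eta N$.

The distortion differs from its quadratic approximation by $O(|x-y|^3/L)$. Gaussian integration therefore gives
\[
\int_\Omega\frac{e^{-d(x,y)}}{Z(x)}\,dx\le1+\frac CL\quad(y\in\Omega),\qquad
\int_\Omega e^{-d(x_i,y)}\lambda(y)\,dy\ge(1-\eta)f_0(x_i)\quad(i\in\mathcal T).
\]
Comparing a sum over typical cells with the first integral shows that
\[
\sum_{i\in\mathcal T}\frac{e^{-d(x_i,y)}}{f_0(x_i)}\le1+C(n^{-1/8}+\delta+L^{-1})\le1+\eta\qquad(y\in\Omega).
\]
Write $r_i=f(x_i)/f_0(x_i)$. Integrating the last inequality against $\mu$ gives $\sum_{\mathcal T}r_i\le(1+\eta)N$. Integrating (\ref{kkt}) against $\lambda$ gives $\sum_{\mathcal T}r_i^{-1}\le N/(1-\eta)$. Since $r+r^{-1}-2\ge(\log r)^2$,
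\begin{equation}\label{average}
\E\sum_{i\in\mathcal T}(\log r_i)^2\le C\eta N .
\end{equation}

Take $\alpha=\alpha_1/(2D+4)$. Suppose that $x_0$ is regular and $B(x_0,5\rho)\subset\Omega$, but $x_0$ is not calm. By Lemma \ref{regular}, $\log(f/f_0)$ is $C\xi$--Lipschitz on $B(x_0,3\rho)$. Its modulus therefore exceeds $n^{-\alpha}/2$ on some ball of radius $n^{-2\alpha}$. By (R2), this ball contributes at least $\kappa n^{1-2\alpha(D+1)}$ to the sum in (\ref{average}). Each data point is used in this way by at most $C\rho^D$ sites. The expected number of such sites is thus at most $C\rho^DL^Dn^{-2\alpha}$. Irregular sites and the $O(\rho L^{D-1})$ sites near the boundary also fit within the asserted bound.

Now let $x_0$ be calm, and define the entire function $u_a$ by (\ref{complex}). On the real ball $B(a,2\xi)$ we have $|\varphi-\varphi_a|\le C\xi^3/L$, so $|u_a|\le n^{-\alpha/2}$. For $x$ in this ball and real $|y|\le\xi$, the inequality $|F(x+iy)|\le F(x)$ gives $|u_a(x+iy)|\le3e^{\xi^2}\le n^2$.

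For $x\in B(a,\xi)$ and a real unit vector $e$, apply the two constants theorem to $\zeta\mapsto u_a(x+\zeta e)$ on the upper half disc of radius $\xi$. The harmonic measure of the arc at $\zeta=it$ is at most $2t/\xi$. For $t\le\alpha\xi/32$ we obtain $|u_a(x+ite)|\le n^{-\alpha/4}$. This proves (\ref{complex}), and the gradient bound follows from Cauchy's estimate.
\end{proof}

\section{Counting the clusters near a site}

\subsection{The response is locally polynomial}

We need Markov's inequality and its classical analogue for exponential sums; see Borwein and Erd\'elyi (1995). A short proof of the latter is included.

\begin{lemma}\label{markov}
Let $S$ be a patch of radius $s$. Suppose that $G$ is a polynomial of degree at most $k$, or a real sum $\sum_{j=1}^kg_je^{\tau_j\cdot x}$ with $2s|\tau_j|\le1$. Then
\[
\sup_S|\nabla G|\le Ck^2s^{-1}\sup_S|G| .
\]
\end{lemma}

\begin{proof}
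Join a point of $S$ by segments to the points of an inscribed ball of radius $\kappa s$. This reduces the claim to $|g'(0)|\le Ck^2\|g\|$, where $\|\cdot\|$ is the supremum on $[0,1]$. For polynomials this is Markov's inequality, with constant $2$.

Let $g$ be a sum of $k$ exponentials with distinct exponents in $[-1,1]$, and put $M=\max_{j<k}|g^{(j)}(0)|$. The Newton interpolant of $w^r$ at the exponents has coefficients of total absolute value at most $\sum_j\binom rj2^j\le3^r$. Hence $|g^{(r)}(0)|\le3^rM$ for every $r$.

For a large absolute constant $C_0$, the Taylor polynomial $P$ of degree $q=C_0k$ therefore satisfies $\|g-P\|\le\frac12(2q^2)^{-k}M$. Repeated use of Markov's inequality gives $M\le(2q^2)^k\|P\|$. Thus $\|P\|\le2\|g\|$, and $|g'(0)|=|P'(0)|\le4q^2\|g\|$.
\end{proof}

Fix the degree
\[
m=\lceil(8D+88)\,\xi^2\rceil ,
\]
and let $S$ be a patch of radius $s\in[\xi^{-2},\xi]$. Every point of $S$ is within $C\delta$ of a cell contained in $S$. Let $E$ be a set with a point in each such cell. For polynomials of degree at most $m$, Lemma \ref{markov} implies
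\begin{equation}\label{norming}
\sup_S|P|\le2\max_E|P|,\qquad \sup_S|P|\le Cm^Ds^{-D/2}\|P\|_{L^2(S)} .
\end{equation}
The second bound holds because $|P|$ is at least half its maximum on a ball of radius $\kappa s/m^2$ in $S$.

Let $\mathcal I$ index the data points in cells contained in $S$. Call $S$ \emph{full} if all these cells are occupied and $|\mathcal I|\le n^3$. The next lemma is the main step. It applies to every $h\in V$, however large its coefficients in the basis $e_c$.

\begin{lemma}\label{rigid}
Let $S=\Omega\cap B(a,s)$ be a fixed patch, with $\xi^{-2}\le s\le\xi$. Outside an event of probability at most $n^{-2D-5}$, the following holds. If $S$ is full and $\mu\in\mathcal A(a,s)$, then for every $h\in V$ there is a polynomial $P$ of degree at most $m$ with
\[
\max_{i\in\mathcal I}|\nabla h(x_i)-\nabla P(x_i)|\le n^{-3}\|h\|_X .
\]
\end{lemma}

\begin{proof}
Condition on the cell of every data point and on the positions of the points outside $\mathcal I$, and assume that $S$ is full. The remaining variable $Y=(x_i)_{i\in\mathcal I}$ ranges over a product $\mathcal B$ of cells. Its density $\chi$ is proportional to $\prod_{i\in\mathcal I}p(x_i)$.

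Consider polynomials of degree at most $m$ modulo constants, with norm $\|\nabla P\|_{L^2(S)}$, and the linear map
\[
\mathsf B(Y):P\mapsto(\nabla P(x_i))_{i\in\mathcal I}.
\]
By (\ref{norming}) and Lemma \ref{markov}, its least singular value is at least $\xi^{-C}$ throughout $\mathcal B$, and each of its partial derivatives has norm at most $\xi^C$. Let $\Pi(Y)$ be the orthogonal projection onto the complement of its range. Then $\Pi$ is smooth, and its partial derivatives have norm at most $\xi^C\le n$. The directions in the range of $\Pi$ are those which preserve the moments of the data up to degree $m$. Define
\[
\mathcal Lu=\operatorname{div}(\Pi\nabla u)=\operatorname{tr}(\Pi\nabla^2u)+(\operatorname{div}\Pi)\cdot\nabla u .
\]
Both $\Pi\nabla$ and $\mathcal L$ annihilate every function $\sum_{i\in\mathcal I}P(x_i)$ with $\deg P\le m$.

If $\mu'\in\mathcal A(a,s)$, Cauchy's estimates show that $\ell_{\mu'}$ differs from its Taylor polynomial of degree $m$ by at most $C\xi^4(3/4)^m$ in $C^2(S)$. Since $|\mathcal I|\le n^3$, we obtain on $\mathcal B$
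\begin{equation}\label{flat}
|\Pi\nabla\Phi(\mu',\cdot)|\le\epsilon,\qquad|\mathcal L\Phi(\mu',\cdot)|\le\epsilon,\qquad\epsilon=n^7(3/4)^m .
\end{equation}

We may assume that $\mathcal A(a,s)$ is nonempty. Put
\[
\widetilde\Lambda(Y)=\sup_{\mu'\in\mathcal A(a,s)}\Phi(\mu',Y).
\]
This function is finite and convex. Let $Y\in\mathcal B$ be a point where it is twice differentiable. A maximizing sequence has masses bounded away from zero and infinity, and so has a weak limit point $\mu''\ne0$. Along the subsequence the functions $\Phi$ converge locally in $C^2$. Thus $\Phi(\mu'',\cdot)$ satisfies (\ref{flat}) and touches $\widetilde\Lambda$ from below at $Y$. Since $\Pi\succeq0$, it follows that almost everywhere
\[
|\Pi\nabla\widetilde\Lambda|\le\epsilon,\qquad\mathcal L\widetilde\Lambda\ge-\epsilon .
\]
If the true maximizer $\mu$ belongs to $\mathcal A(a,s)$, the competitors in (\ref{expand}) belong to it for small $t$. The proof of (\ref{hess}) then applies to $\widetilde\Lambda$. Writing $\Gamma_{\mathcal I}h=(\nabla h(x_i))_{i\in\mathcal I}$, we obtain
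\begin{equation}\label{sub}
\mathcal L\widetilde\Lambda\ge\|\Pi\Gamma_{\mathcal I}\|_{HS}^2\,\mathbf 1\{\mu\in\mathcal A(a,s)\}-\epsilon
\end{equation}
almost everywhere.

The singular part of the distribution $\mathcal L\widetilde\Lambda$ is nonnegative. For a smooth cutoff $0\le\psi\le1$ supported inside $\mathcal B$, the pointwise expression therefore satisfies
\[
\int\psi\chi\,\mathcal L\widetilde\Lambda\le-\int\nabla(\psi\chi)\cdot\Pi\nabla\widetilde\Lambda\le\epsilon\int|\nabla(\psi\chi)| .
\]
Let $\psi$ increase to $1$ through products of standard cutoffs on the cells. The last integral is at most $C|\mathcal I|/\delta$, because $p$ is log-Lipschitz and comparable to a constant on each cell. Together with (\ref{sub}), this gives
\[
\E\big[\|\Pi\Gamma_{\mathcal I}\|_{HS}^2;\ \mu\in\mathcal A(a,s)\big]\le n^{11}(3/4)^m .
\]
The probability that $\mu\in\mathcal A(a,s)$ and $\|\Pi\Gamma_{\mathcal I}\|>n^{-3}$ is thus at most $n^{17}(3/4)^m\le n^{-2D-5}$. Since $|\Pi\Gamma_{\mathcal I}h|$ is the distance from $\Gamma_{\mathcal I}h$ to the range of $\mathsf B$, the lemma follows.
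\end{proof}

\subsection{Upper bound}

For a site $x_0$ let $W=\Omega\cap B(x_0,\rho)$. For each of the two radii $s=\xi^{-2}$ and $s=s_*$, fix a maximal $s/2$--separated subset of $W$, and take the patches of radius $s$ centered at its points. Call $x_0$ \emph{exceptional} if it is irregular, or if the unlikely event of Lemma \ref{rigid} occurs for one of these patches. There are at most $\xi^C$ patches, so
\begin{equation}\label{exc}
\Pr(x_0\text{ is exceptional})\le n^{-2D-4}.
\end{equation}

\begin{proposition}\label{upper}
If $x_0$ is not exceptional, then $B(x_0,\xi)$ contains at most $\xi^{13D^2}$ centers. If $x_0$ is also calm, it contains at most $C_*\xi^{2D}$ centers.
\end{proposition}

\begin{proof}
Let $J$ be any set of $k\le\xi^{13D^2}$ clusters with centers in $B(x_0,\xi)$. It suffices to show that $k\le C\xi^{12D^2}$, and that $k\le C_*\xi^{2D}$ in the calm case, because these bounds are smaller than $\lfloor\xi^{13D^2}\rfloor$. Take $s=\xi^{-2}$ for the first claim and $s=s_*$ for the second. By regularity and Lemmas \ref{regular} and \ref{calm}, the conclusion of Lemma \ref{rigid} holds on all the chosen patches of radius $s$. For $h\in V_J$ write $\|h\|=\|h\|_{L^2(W)}$ and $H=\sup_W|h|$.

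\paragraph{Rough estimates.} We can write $h=Gw$, where
\[
G(x)=\sum_{c\in J}g_c\,e^{(\theta(y_c)-\theta(x_0))\cdot(x-x_0)},\qquad w(x)=e^{-d(x,x_0)}/f(x).
\]
The exponents have length at most $2\xi$. On the patch of radius $1/(4\xi)$ about $x_0$, Lemma \ref{regular} gives $|G|\le Cn^3H$. Applying Lemma \ref{markov} to successive derivatives and summing the Taylor series yields
\[
|G(x)|\le Cn^3H\exp(Ck^2\xi|x-x_0|)\qquad(x\in\R^D).
\]
We have $f\ge1/2$ at all data points and on $\Omega\cap B(x_0,3\rho)$. Since $k^2\xi=o(\rho)$, at any such point outside $W$,
\begin{equation}\label{decay}
|h(x)|\le He^{-\kappa|x-x_0|^2}.
\end{equation}
With (R1), this gives $\|h\|_X^2\le n^3H^2$.

The function $\log w+\ell$ is affine. On $\Omega\cap B(x_0,3\rho)$, Lemma \ref{regular} therefore gives $|\nabla\log w|\le C\rho$ and $|\nabla^2\log w|\le C\xi^2$. In particular, $w$ varies by a bounded factor on patches of radius $1/\rho$. Lemma \ref{markov}, applied to $G$ on these patches, gives
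\begin{equation}\label{rough}
|\nabla h|+|\nabla^2h|\le\xi^CH\quad\text{on }\Omega\cap B(x_0,2\rho),\qquad\text{and hence}\quad H\le\xi^C\|h\| .
\end{equation}

\paragraph{Polynomial approximation.} On a chosen patch $S$, take the polynomial $P$ from Lemma \ref{rigid}. At the data points indexed by $\mathcal I$ we have $|\nabla h-\nabla P|\le H/n$. By (\ref{norming}), (\ref{rough}) and Lemma \ref{markov}, $|\nabla^2P|\le\xi^CH$ on $S$. Every point of $S$ is within $C\delta$ of one of these data points. After adjusting the constant term of $P$, we therefore have
\begin{equation}\label{approx}
\sup_S\big(|h-P|+|\nabla h-\nabla P|\big)\le\xi^C\delta H\le\sqrt\delta\,\|h\| .
\end{equation}

\paragraph{Gradient bound.} On any patch, Lemma \ref{markov} and (\ref{norming}) give
\[
\|\nabla P\|_{L^2(S)}\le Cm^{D+2}s^{-1}\|P\|_{L^2(S)} .
\]
In the calm case the patches are whole balls, and a better bound is available. Expansion in Legendre polynomials gives $\int_{-1}^1(1-t^2)P'(t)^2dt\le m(m+1)\int_{-1}^1P^2dt$ in one variable. Applied along chords, it yields
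\[
\|\nabla P\|_{L^2(B(a,s/2))}\le C_*ms^{-1}\|P\|_{L^2(B(a,s))} .
\]
The half size balls cover $W$, and the overlap of the patches is bounded in terms of $D$. Sum over patches, using (\ref{approx}), and use (\ref{decay}) and (\ref{rough}) for the part outside $W$. We find
\begin{equation}\label{bern}
\|\nabla h\|\le\omega\|h\|\qquad(h\in V_J),
\end{equation}
where $\omega=C\xi^{2D+6}$ in general and $\omega=C_*\xi$ in the calm case. Enlarging the constants if necessary, in both cases $\omega\ge\xi$ and $|\nabla\ell-\theta|\le\omega$ on $W$.

\paragraph{Counting dimensions.} Apply Lemma \ref{virial} with $\nu$ equal to Lebesgue measure on $W$. By (\ref{bern}), its right side is at most $6k\omega^2$. If $x\in W$ and $|x-x_0|\ge11\omega$, then
\[
|\nabla\ell(x)-\theta(y_c)|\ge\tfrac12(|x-x_0|-\xi)-\omega\ge4\omega .
\]
It follows that
\[
\sum_{c\in J}\int_{W\cap B(x_0,11\omega)}h_c^2\ge k/2 .
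\]
This region is covered by $C_*(\omega/s)^D$ of the chosen patches.

For each patch $S$, restriction from $V_J$ to $L^2(S\cap W)$ has norm at most one. Decompose it using the orthogonal projection onto polynomials of degree at most $m$. The polynomial part has rank at most $\binom{m+D}D$. By (\ref{approx}), the other part has norm at most $\xi^C\sqrt\delta$. Hence
\[
\sum_{c\in J}\int_{S\cap W}h_c^2\le\binom{m+D}D+k\xi^C\delta\le C_*\xi^{2D}.
\]
We conclude that $k\le C_*(\omega/s)^D\xi^{2D}$. In general this is at most $C\xi^{2D^2+10D}\le C\xi^{12D^2}$. In the calm case $\omega/s\le C_*$, and it is at most $C_*\xi^{2D}$.
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{lower}
If $x_0$ is calm, then $B(x_0,\xi)$ contains at least $\kappa_*\xi^{2D}$ centers.
\end{proposition}

\begin{proof}
With $u=u_{x_0}$ as in (\ref{complex}),
\[
1+u(x_0+x)=\int e^{x\cdot y-|x|^2/2}\,\nu(dy),
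\]
where $\nu$ is a positive measure on the points $\theta(y_c)-\theta(x_0)$. The integrand is the generating function of the Hermite polynomials, so $\int\mathrm{He}_\beta\,d\nu=\partial^\beta(1+u)(x_0)$. Cauchy's estimates on the polydisc of radius $4s_*/\sqrt D$ give
\[
|\partial^\beta u(x_0)|\le\sqrt{\beta!}\;n^{-\alpha/4}\qquad\text{for }|\beta|\le16s_*^2/D .
\]
Let $\gamma$ be the standard Gaussian measure. Expanding in its orthonormal basis $\mathrm{He}_\beta/\sqrt{\beta!}$, we get
\begin{equation}\label{moments}
\Big|\int Q\,d\nu-\int Q\,d\gamma\Big|\le\xi^Cn^{-\alpha/4}\|Q\|_{L^2(\gamma)}\qquad\text{if }\deg Q\le16s_*^2/D .
\end{equation}

Choose $q=\lfloor\kappa_*'\xi^2\rfloor$, with $\kappa_*'$ so small that
\[
2q+2\le16s_*^2/D,\qquad3^q\le n^{\alpha/8},\qquad R^2:=4D(q+1)+1\le\xi^2/4 .
\]
Let $P$ have degree at most $q$ and $\|P\|_{L^2(\gamma)}=1$, and put $Q=(R^2-|y|^2)P^2$. The Hermite recurrence gives $\|y_jP\|_{L^2(\gamma)}\le2\sqrt{q+1}$, so $\int Q\,d\gamma\ge1$. A polynomial of degree at most $k$ has $L^4(\gamma)$ norm at most $3^{k/2}$ times its $L^2(\gamma)$ norm (Janson, 1997, Chapter 5). Thus $\|Q\|_{L^2(\gamma)}\le3^q\xi^C$, and (\ref{moments}) gives $\int Q\,d\nu>0$.

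No nonzero polynomial of degree at most $q$ can therefore vanish at all the atoms of $\nu$ in $B(0,R)$. There must be at least $\binom{q+D}D$ such atoms. Since $R\le\xi/2$, the corresponding centers lie in $B(x_0,\xi)$.
\end{proof}

\section{The total number of clusters}

\paragraph{Exceptional sites.} Although these sites are rare, they could in principle carry many centers. Assign each center to a nearest site, which is within distance $C$. Let $J$ consist of the clusters assigned to exceptional sites.

Say that a data point is \emph{near} if it lies within distance $C_2n$ of an exceptional site, where $C_2$ is a large constant. If $x_i$ is not near, its nearest site is regular. Lemma \ref{regular} then gives $|\nabla\ell(x_i)-\theta(y_c)|\ge n$ for all $c\in J$. Apply Lemma \ref{virial} with $\nu=\sum_i\delta_{x_i}$. Orthonormality implies $\sum_ch_c(x_i)^2\le1$ for every $i$, and hence
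\[
|J|=\sum_i\sum_{c\in J}h_c(x_i)^2\le\#\{\text{near points}\}+6n^{-2}\|\Gamma\|_{HS}^2 .
\]
The number of data points within $C_2n$ of a given site has root mean square at most $Cn^{D+1}$. By Cauchy--Schwarz, (\ref{exc}) and Lemma \ref{response},
\begin{equation}\label{Jbound}
\E|J|\le CL^Dn^{D+1}n^{-D-2}+CNn^{-2}\le CL^D/n .
\end{equation}

\paragraph{Many points per cluster.} Call a site \emph{good} if it is calm and not exceptional. Call a center \emph{ordinary} if every site within distance $\rho$ of it is good. The expected number of sites that are not good is at most $CL^Dn^{-\alpha}$. A center that is not ordinary either belongs to $J$, or is assigned to a nonexceptional site within $2\rho$ of a site that is not good. By (\ref{Jbound}) and the first part of Proposition \ref{upper}, the expected number of such centers is at most $\xi^CL^Dn^{-\alpha}$. With probability tending to one, there are thus only $o(L^D)$ sites that are not good and $o(L^D)$ centers that are not ordinary.

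Write $j=\sqrt{\det\nabla^2\varphi}$, and let $B_{x_0}$ be the ball of radius $\xi$ in the coordinates of the site $x_0$. For a good site, Propositions \ref{upper} and \ref{lower} give
\begin{equation}\label{twosided}
\kappa_*\xi^{2D}\le N_c(B_{x_0})\le C_*\xi^{2D}.
\end{equation}
Let $v_D$ be the volume of the unit ball. Counting lattice points in an ellipsoid shows that, for $y$ at distance at least $\xi^2$ from $\partial\Omega$,
\begin{equation}\label{lattice}
\sum_{x_0:\ y\in B_{x_0}}j(x_0)=(1+o(1))\,v_D\,\xi^D .
\end{equation}
This applies to every ordinary center, and to every center in the ball of a good site.

Multiply (\ref{twosided}) by $j(x_0)$ and sum. For the lower bound, sum over the good sites with $B_{x_0}\subset LO$. For the upper bound, sum over the good sites whose balls meet $LO$, and then add the centers that are not ordinary. In both cases the sum of $j(x_0)$ is $(1+o(1))\int_{LO}j$. By (\ref{lattice}), the number of centers in $LO$ lies between
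\[
\frac{\kappa_*}{2v_D}\,\xi^D\int_{LO}j\qquad\text{and}\qquad\frac{2C_*}{v_D}\,\xi^D\int_{LO}j
\]
with probability tending to one. In the original units this is Theorem \ref{local}. Taking $O$ to be the whole domain, and using the bound in expectation for the centers that are not ordinary, gives $\E N_c\asymp L^D\xi^D$. This is Theorem \ref{main} for $n\ge n_0$.

\paragraph{Few points per cluster.} For $n<n_0$ we must show $\E N_c\asymp N$. The upper bound is in Lemma \ref{response}. Call $x_i$ \emph{sparse} if $B(x_i,t)$ contains at most $Mt^D$ data points for every $t\ge1$. For a large constant $M$, Chernoff's bound at dyadic radii shows that each point is sparse with probability at least $1/2$.

At a sparse point, (\ref{mass}) gives $\mu(B(x_i,t))\le Ct^D$ for $t\ge1$. Since $f(x_i)\ge1$, there is a center within a constant distance $t_1\ge1$ of $x_i$. One center can serve at most $M(2t_1)^D$ sparse points in this way. Hence $\E N_c\ge\kappa N$, and the proof of Theorem \ref{main} is complete.

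\paragraph{The effective number of clusters.} Divide space into unit cubes, and let $N_i$ be the number of data points in the cube of $x_i$. The empirical entropy of this partition is $\widehat H=N^{-1}\sum_i\log(N/N_i)$. Using the cubes as clusters shows that the optimum satisfies
\[
I(c;x)+\langle d\rangle\le\widehat H+C .
\]
On the other hand, $\sum_iN_i^{-1}e^{-d(x_i,y)/2}\le C$ for every $y$. Apply the Gibbs variational inequality within each cluster to the function $\log(N/N_i)-d(x_i,y_c)/2$. This gives
\[
I(c;x)+\tfrac12\langle d\rangle\ge\widehat H-C .
\]
The two inequalities imply $|I(c;x)-\widehat H|\le C$. Finally, $\widehat H\le\log\min\{N,CL^D\}$, while Jensen's inequality gives $\E\widehat H\ge-\log(N^{-1}+CL^{-D})$. This proves Corollary \ref{eff}.

\section{Summary}

The number of clusters in an optimal soft clustering is set by the temperature and the sample size together. The temperature determines a volume $T^{D/2}$, and the exponential of the retained information counts these volumes. The exact optimum places of order $(\log n)^{D/2}$ distinct clusters in each, where $n\ge2$ measures the number of data points it contains. The number of clusters and the exponential of the information therefore differ by a factor that grows without bound with $n$. The clusters are spread according to the geometry of the distortion, within factors independent of the source. Once $n$ falls to order one, the number of clusters becomes proportional to the number of points.

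The upper bound rests on the convexity of the optimal log likelihood in the data. Moving the data at fixed moments hardly changes this function, so convexity forces its curvature in those directions to be small. Every cluster contributes a direction of response, and all these responses must then fit in a space of polynomials whose dimension we can count. Whether the ratio in Theorem \ref{local} converges to a constant remains open here, as does the corresponding law when the distributions $P(v|x)$ are themselves estimated from counts.

\subsection*{References}
\begin{itemize}
\item[] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh, Clustering with Bregman divergences. J. Mach. Learn. Res. 6 (2005) 1705.

\item[] L. Barletta and A. Dytso, Support size of $\varepsilon$-capacity-achieving inputs for the amplitude-constrained AWGN channel (2026), arXiv:2604.14915.

\item[] P. Borwein and T. Erd\'elyi, {\it Polynomials and Polynomial Inequalities} (1995) Springer.

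\item[] L. C. Evans and R. F. Gariepy, {\it Measure Theory and Fine Properties of Functions} (1992) CRC Press.

\item[] Y. Han, Y. Shen and Y. Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions (2026), arXiv:2610.40566.

\item[] S. Janson, {\it Gaussian Hilbert Spaces} (1997) Cambridge University Press.

\item[] H. Jiang, Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures (2026), arXiv:2610.01088.

\item[] J. Kiefer and J. Wolfowitz, Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. Ann. Math. Statist. 27 (1956) 887.

\item[] B. G. Lindsay, The geometry of mixture likelihoods: a general theory. Ann. Statist. 11 (1983) 86.

\item[] Y. Ma, Y. Wu and P. Yang, On the best approximation by finite Gaussian mixtures (2024), arXiv:2404.08913.

\item[] M. Meyer and M. Woodroofe, On the degrees of freedom in shape-restricted regression. Ann. Statist. 28 (2000) 1083.

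\item[] Y. Polyanskiy and Y. Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models (2020), arXiv:2008.08244.

\item[] K. Rose, A mapping approach to rate-distortion computation and analysis. IEEE Trans. Inf. Th. 40 (1994) 1939.

\item[] K. Rose, E. Gurewitz and G. C. Fox, Statistical mechanics and phase transitions in clustering. Phys. Rev. Lett. 65 (1990) 945.

\item[] J. A. Soloff, A. Guntuboyina and B. Sen, Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood (2021), arXiv:2109.03466.

\item[] S. Still and W. Bialek, How many clusters? An information theoretic perspective. Neural Comp. 16 (2004) 2483, physics/0303011.

\item[] N. Tishby, F. Pereira and W. Bialek, The information bottleneck method. In {\it Proc. 37th Annual Allerton Conf.} (1999), physics/0004057.

\item[] H. Wang, Almost-sure uniqueness of the Gaussian location NPMLE (2026), arXiv:2609.23903.

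\item[] P. L. Zador, Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Trans. Inf. Th. 28 (1982) 139.
\end{itemize}
\end{document}
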